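# HIDDEN MONOTONICITY OF NON-INTEGRABLE VECTOR VARIATIONAL INEQUALITIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a vector variational inequality on $R^n$ with a smooth operator, $m$ criteria and a nonempty compact solution set. Assume that $n\geqslant 4m+4$ and that the operator satisfies a non-integrability condition, which holds generically. We prove that if a change of variables makes the operator strongly monotone on a neighbourhood of the solution set, then a change of variables from all of $R^n$ onto a bounded convex open set does so too. For $m\leqslant 2$ this happens exactly when every scalarisation has a single zero and a positive definite derivative there. No global monotonicity or growth condition is imposed. For gradients the statement is false.

## 1. INTRODUCTION

Let $Y$ be a Euclidean space of dimension $m\geqslant1$, ordered by a closed convex pointed cone $D$ with nonempty interior. Let $T:R^n\to L(R^n,Y)$ be smooth, that is, $C^\infty$. We are concerned with two problems.

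VVIP. Find $\bar x\in R^n$ such that
$$\langle T(\bar x),y-\bar x\rangle\not<0\quad\text{for all }y\in R^n.$$

PRE-VVIP. Given $E\subseteq R^n$ and a kernel $\eta:E\times E\to R^n$, find $\bar x\in E$ such that
$$\langle T(\bar x),\eta(y,\bar x)\rangle\not<0\quad\text{for all }y\in E.$$

Problems of the first kind go back to Giannessi [8]. Lin [14], following the scalar work of Parida, Sahoo and Kumar [17], solved the second for $\eta$-monotone operators. His aim was to extend monotone operator theory as Hanson's invex functions [11] extend convex analysis. We use $\eta$-monotonicity in the form of Yang, Yang and Teo [19],
$$\langle T(x),\eta(y,x)\rangle+\langle T(y),\eta(x,y)\rangle\leqslant0. \tag{1}$$
It agrees with Lin's definition for the skew kernels of [14, Theorem 6].

Which operators does such a theory reach? Theorem 1 of [14] requires $\langle T(x),\eta(y,x)\rangle$ to be convex in $y$. Suppose the kernel is normalised by $\eta(x,x)=0$ and $\partial_y\eta(x,x)=I$. Convexity then gives $\langle T(x),\eta(y,x)\rangle\geqslant\langle T(x),y-x\rangle$, so (1) forces $T$ to be monotone. New operators are reached if the theorem is applied after a change of variables. This is also how Craven [3] obtained invex functions from convex ones; see [15] for a recent account. Operators that become monotone under a reparametrisation are now studied in game theory as well, where the reparametrisation is assumed to be given [18]. We ask when a change of variables of this kind exists.

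For functions there are classical answers. A real function is invex exactly when its stationary points are global minima [1, 4]. A smooth function that tends to $+\infty$ and has a single, nondegenerate, critical point is quadratic in suitable global coordinates, by the Morse lemma and the gradient flow; compare [10]. Both results have a global hypothesis, and it cannot be dropped [2]. For operators that are not gradients, the nearest result we know is the convex Darboux theorem of Ekeland and Nirenberg [5], which is local.

We show that for non-integrable operators with $n\geqslant4m+4$ and a nonempty compact solution set, there is no obstruction outside a neighbourhood of that set (Theorem 1). For one or two criteria this gives a complete test involving only zeros and first derivatives (Theorem 2). For example, let $n\geqslant8$, and let $T:R^n\to R^n$ be smooth, with a Jacobian whose skew part has rank at least four everywhere. If $T$ has exactly one zero, and the Jacobian is positive definite there, then $T$ is strongly monotone in suitable global coordinates. Corollary 1 draws the consequences for Pre-VVIP.

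The proof borrows three ideas. Lemma 1 uses a steep reparametrisation, as in Fenchel's treatment of convex level sets [7]. Lemma 2 uses the rapid oscillations of Gromov's convex integration [9], with loops of diffeomorphisms that are positive in a sense similar to that of [6]. These oscillations cannot overcome tangencies between $T$ and the level sets of an auxiliary function. Lemma 3 deals with such tangencies by joining them to infinity.

## 2. PRELIMINARIES

For $a\in Y$ we write $a\geqslant0$ if $a\in D$, and $a>0$ if $a\in\operatorname{int}D$. Let $D^*$ be the cone of functionals that are nonnegative on $D$, and let $\Lambda$ be the set of its unit vectors. This set is compact and connected. For $\lambda\in Y^*$ we write $\lambda T(x)$ for the covector $\lambda\circ T(x)$. By separation, the solution set of VVIP is
$$\operatorname{Sol}(T)=\{x:\lambda T(x)=0\text{ for some }\lambda\in\Lambda\}.$$

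We regard $T$ as a $Y$-valued 1-form. Let $T'(x)(h,k)$ be the derivative of $\langle T(\cdot),k\rangle$ at $x$ in the direction $h$. The exterior derivative of $T$ is
$$\omega_x(h,k)=T'(x)(h,k)-T'(x)(k,h).$$
A change of variables $x=\Phi(u)$ replaces $T$ by $\Phi^*T(u)=T(\Phi(u))\circ\Phi'(u)$. This is the rule obeyed by derivatives of functions, and it carries solutions to solutions.

DEFINITION 1: A smooth operator $S$ on a convex open set $\Omega\subseteq R^n$ is *strongly monotone* if there is $e>0$ with $S'(u)(h,h)\geqslant|h|^2e$ for all $u,h$. Equivalently, $\langle S(u)-S(w),u-w\rangle\geqslant|u-w|^2e$ for all $u,w$. We call $T$ *monotonisable* on an open set $U$ if $\Phi^*T$ is strongly monotone for some diffeomorphism $\Phi$ from a convex open set onto $U$.

DEFINITION 2: A subspace $V\subseteq R^n$ is *admissible at* $x$ if $T(x)V=Y$ and, for every $\lambda\in\Lambda$, the form $\lambda\omega_x$ is not identically zero on $V\cap\ker T(x)$.

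For subspaces of a fixed dimension this is an open condition on $(x,V)$. It is invariant under changes of variables.

DEFINITION 3: A set has *dimension at most* $d$ if it is covered by countably many smooth images of manifolds of dimension at most $d$. Let $\Delta$ be the closed set of points at which $R^n$ is not admissible. We call $T$ *non-integrable* if $\Delta$ has dimension at most $n-m-2$.

For $m=1$, $\Delta$ is the set where the Frobenius integrability condition $T\wedge dT=0$ holds.

We use four standard facts. The first is the separation theorem; for the others see [13, 16].

**(F1)** Given covectors $\xi_1,\dots,\xi_k$, exactly one of the following holds. Either there is $h$ with $\langle T(x),h\rangle>0$ and all $\xi_i(h)>0$, or $\sum s_i\xi_i+\lambda T(x)=0$ for some $s_i\geqslant0$ and $\lambda\in D^*$, not all zero.

**(F2)** Consider $k$ smooth equations in $d$ unknowns, depending on a Euclidean parameter. Consider only solutions at which the derivative with respect to the parameter has rank $k$. For almost every parameter, the derivative with respect to the unknowns has rank $k$ at all these solutions. They then form a manifold of dimension $d-k$, and there are none if $d<k$. Countably many systems can be treated at once.

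**(F3)** Suppose a smooth map is a local diffeomorphism at the points of a closed set, and is injective and proper on that set. Then it is a diffeomorphism from a neighbourhood of the set onto an open set.

**(F4)** Let $C\subset R^n$ be a compact convex body with smooth boundary. A smooth embedding of a neighbourhood of $C$ into $R^n$ agrees near $C$ with a diffeomorphism of $R^n$.

Below, $C$ is a compact convex set with $0\in\operatorname{int}C$, whose boundary is smooth and has positive curvature. Its Minkowski functional $g$ is smooth away from $0$, and $g''$ is positive definite on $\ker dg$. An *exhaustion* is a smooth function $\varphi$ on $R^n\setminus\{0\}$ that has no critical points, equals $g$ near $C$, and tends to $+\infty$ at infinity.

## 3. MAIN RESULTS

LEMMA 1. *Suppose that $T'(x)(h,h)>0$ for $x\in C$ and $h\ne0$. Let $\varphi$ be an exhaustion and $v$ a smooth vector field on $R^n\setminus\{0\}$. Suppose that $d\varphi(v)>0$ everywhere and $\langle T,v\rangle>0$ outside $\operatorname{int}C$. Then there are a finite $r_\infty>1$ and a diffeomorphism $H:\{g<r_\infty\}\to R^n$ such that $H^*T$ is strongly monotone.*

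PROOF: Normalise $v$ so that $d\varphi(v)=1$. The minimum of $\varphi$ outside $\operatorname{int}C$ is attained only on $\partial C$. Hence $\varphi$ is a proper map onto $(0,\infty)$ with $\varphi^{-1}(1)=\partial C$, and the flow of $v$ identifies $R^n\setminus\{0\}$ with $(0,\infty)\times\partial C$. Let $\Theta_t(x)$ be the point on the orbit of $x$ at which $\varphi=t$. Put
$$a(t,x)=\langle T,v\rangle(\Theta_t(x)),\qquad \sigma(t,x)=\Theta_t^*T(x).$$
Then $a(t,x)>0$ for $t\geqslant1$.

We take $H$ to be the identity on $C$, and $H(x)=\Theta_{k(g(x))}(x)$ on a thin collar outside $C$, for a function $k$ to be chosen. Let $t,p,q$ be the values of $k,k',k''$ at $g(x)$, and let $\rho=dg(h)$. Then $H^*T=pa\,dg+\sigma$, so $(H^*T)'(x)(h,h)$ equals
$$Q=q\rho^2a+pa\,g''(h,h)+\partial_x\sigma(h,h)+p^2\rho^2\partial_ta+p\rho\big(\partial_xa(h)+\partial_t\sigma(h)\big). \tag{2}$$

Treat $x,t,p,q$ as independent variables. For $x\in\partial C$, $t=p=1$ and $q=0$, we have $Q=T'(x)(h,h)$. So there is $\delta>0$ such that, on the collar $1\leqslant g(x)\leqslant1+\delta$, we have $\varphi=g$ and
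$$Q>0\quad\text{if }t,p\in[1,1+\delta],\ q\geqslant0,\ h\neq0. \tag{3}$$
The estimates that follow are uniform over this collar and over $\lambda\in\Lambda$.

If $\rho=0$, then $Q=pa\,g''(h,h)+\partial_x\sigma(h,h)$. By (3) and the positivity of $a$ and $g''$, there are positive continuous functions $\beta$ and $P\geqslant\max(1,1/\beta)$ on $[1,\infty)$ such that $\lambda Q\geqslant\beta(t)p|h|^2$ whenever $\rho=0$ and
$$\text{either }\ t\leqslant1+\delta\text{ and }p\geqslant1,\qquad\text{or }\ p\geqslant P(t). \tag{4}$$
Write a general vector as $h=h_0+\rho x/g(x)$, so that $dg(h_0)=0$. Under (4), formula (2) gives
$$\lambda Q\geqslant q\rho^2\lambda a+\beta(t)p|h_0|^2-L(t)\big(p^2\rho^2+p|\rho||h_0|\big)$$
with $L$ continuous. Hence there is a positive continuous function $M$ such that
$$\lambda Q\geqslant\rho^2+\tfrac12\beta(t)p|h_0|^2\quad\text{if (4) holds and }q\geqslant M(t)p^2. \tag{5}$$

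Set $p(t)=\exp\int_1^t\nu$, where $\nu\geqslant0$ is smooth and vanishes near $1$. Choose $t_1\in(1,1+\delta/2)$ so close to $1$ that $\nu$ can rise above $M(t_1)$ by time $t_1$ while $p(t_1)\leqslant1+\delta$. After $t_1$, make $\nu$ so large that
$$\nu\geqslant M\text{ on }[t_1,\infty),\qquad p\geqslant P\text{ on }[1+\delta,\infty),\qquad\int_1^\infty\frac{dt}{p(t)}<\delta.$$
Let $k:[1,r_\infty)\to[1,\infty)$ be the inverse of $t\mapsto1+\int_1^t ds/p(s)$. Then $r_\infty<1+\delta$, $k(r)=r$ near $1$, $k'=p$ and $k''=\nu p^2$. Thus $H$ is a diffeomorphism onto $R^n$.

By the hypothesis, (3) and (5), $(H^*T)'(x)(h,h)>0$ for all $x$ and all $h\ne0$. Where $t\geqslant1+\delta$, (5) gives $\lambda Q\geqslant\rho^2+|h_0|^2/2$. The rest of the domain is relatively compact in it. So $H^*T$ is strongly monotone. ∎

The next lemma makes a vector field positive for $T$ while keeping a function that increases along it.

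LEMMA 2. *Let $Z_0,Z$ be closed subsets of $R^n$ not containing $0$, and let $U\subseteq R^n\setminus\{0\}$ be an open set containing $Z$. Let $\pi$ be a submersion on $U$ such that $\ker d\pi$ is admissible at every point. Let $\varphi$ and $v$ be a smooth function and vector field on $R^n\setminus\{0\}$ with*
$$d\varphi(v)>0\text{ everywhere},\qquad d\pi(v)\ne0\text{ on }Z,\qquad\langle T,v\rangle>0\text{ on }Z_0.$$
*Then there are smooth $\tilde\varphi,\tilde v$, equal to $\varphi,v$ outside $U$, such that $|\tilde\varphi-\varphi|\leqslant1$, $d\tilde\varphi(\tilde v)>0$ everywhere, and $\langle T,\tilde v\rangle>0$ on $Z_0\cup Z$.*

PROOF: Near a point of $Z$, use coordinates in which $\pi$ is a linear projection, with kernel $V$. On a small neighbourhood there is a linear function $\ell$ that vanishes on $V$ and satisfies $d\ell(v)>0$.

By admissibility and separation, the span of the values of $\omega_x$ on $V\cap\ker T(x)$ meets $\operatorname{int}D$. So, locally, there are finitely many smooth sections $h_i,k_i$ of $V\cap\ker T$ with
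$$e(x)=\tfrac12\sum_{i\geqslant1}\omega_x(h_i,k_i)>0.$$
Put $\gamma(x,s)=\sum_i(h_i\cos is+i^{-1}k_i\sin is)$. The mean of $T'(x)(\gamma,\partial_s\gamma)$ over a period is $e(x)$. Since $T(x)V=Y$, there is a smooth $V$-valued $\zeta(x,s)$, of period $2\pi$ in $s$, with
$$\langle T(x),\partial_s\zeta\rangle=e(x)-T'(x)(\gamma,\partial_s\gamma).$$
For the loops $\psi(x,r,s)=x+r\gamma+r^2\zeta$, Taylor's formula gives
$$\langle T(\psi),\partial_s\psi\rangle=r^2e(x)+O(|r|^3). \tag{6}$$

Write $Z$ as a union of compact sets $Z_1,Z_2,\dots$, contained in such coordinate neighbourhoods $U_1,U_2,\dots$. Choose the $U_j$ relatively compact in $U$ and locally finite in $R^n$, with $d\ell_j(v)>0$ on $\overline{U_j}$. Starting from $\varphi_0=\varphi$ and $v_0=v$, we construct $\varphi_j,v_j$ such that $d\varphi_j(v_j)>0$ and
$$\langle T,v_j\rangle>0\text{ on }Z_0\cup\dots\cup Z_j,\qquad d\ell_i(v_j)>0\text{ on }\overline{U_i}\text{ for all }i. \tag{7}$$

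At step $j$, take a cut-off function $\kappa$ with compact support in $U_j$, equal to $1$ near $Z_j$. Put $\Psi_s(x)=\psi(x,\varepsilon\kappa(x),s)$. As $\varepsilon\to0$, these maps tend to the identity in $C^1$, uniformly in $s$. For small $\varepsilon$ they are therefore diffeomorphisms supported in $U_j$. They preserve $\ell_j$. Consequently, for every $N>0$,
$$\Psi(x)=\Psi_{N\ell_j(x)}(x)$$
is a diffeomorphism, with inverse $y\mapsto\Psi_{N\ell_j(y)}^{-1}(y)$.

Let $\varphi_j=\varphi_{j-1}\circ\Psi^{-1}$ and $v_j=\Psi_*v_{j-1}$. Then $d\varphi_j(v_j)>0$. With $y=\Psi(x)$ and $s=N\ell_j(x)$,
$$v_j(y)=\big((\Psi_s)_*v_{j-1}\big)(y)+N\,d\ell_j(v_{j-1}(x))\,\partial_s\Psi_s(x). \tag{8}$$
As $\varepsilon\to0$, the first term tends to $v_{j-1}(y)$, uniformly in $y$ and $N$. The second term lies in $\ker d\pi$, so every $d\ell_i$ annihilates it. By (6), for small $\varepsilon$ its image under $T(y)$ lies in $D$.

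Only finitely many $\overline{U_i}$ meet $\overline{U_j}$. We can therefore fix $\varepsilon$ so small that, for every $N$:

- the inequalities (7) of the previous step persist;
- $|\varphi_j-\varphi_{j-1}|\leqslant2^{-j}$;
- $\kappa(x)=1$ whenever $y\in Z_j$.

By (6) and (8), a large $N$ then gives $\langle T,v_j\rangle>0$ on $Z_j$. This completes step $j$.

Step $j$ changes nothing outside $U_j$, so both sequences are eventually constant on each compact set. Their limits have the required properties. ∎

LEMMA 3. *Let $n\geqslant4m+4$ and let $T$ be non-integrable. Suppose that $\operatorname{Sol}(T)\subset\operatorname{int}C$, and that $dg+\lambda T\ne0$ on $\partial C$ for all $\lambda\in D^*$. Then there are an exhaustion $\varphi$, a closed set $W$, an open set $U\supseteq W$ with $\overline U\cap C=\emptyset$, and a submersion $\pi$ and a smooth 1-form $\theta$ on $U$, with the following properties.*

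(a) *At every point of $U$, $\ker d\pi$ is admissible and $\theta$ vanishes on it.*

(b) *At every point of $W$, $d\varphi$ and $\theta$ are linearly independent.*

(c) *At every $x\notin W\cup\operatorname{int}C$ there is $h$ with $d\varphi(h)>0$ and $\langle T(x),h\rangle>0$, and also $\theta(h)>0$ if $x\in U$.*

PROOF: For $x\notin\Delta$, call a covector $\xi$ *good at $x$* if it is nonzero on $\ker T(x)$ and no $\lambda\omega_x$ with $\lambda\in\Lambda$ vanishes identically on $\ker\xi\cap\ker T(x)$. Otherwise call it *bad*.

Suppose $\xi$ is bad and nonzero on $\ker T(x)$. Then on $\ker T(x)$ we have $\lambda\omega_x=\xi\wedge\xi'\neq0$ for some $\lambda\in\Lambda$ and some $\xi'$. On that space, $\xi$ is therefore a combination of $\lambda\omega_x(h,\cdot)$ and $\lambda\omega_x(k,\cdot)$, for any $h,k\in\ker T(x)$ with $\lambda\omega_x(h,k)\ne0$. We may take $h,k$ from a local frame of $\ker T$. So all bad covectors belong to countably many smooth families
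$$\Xi(x,z)=\mu T(x)+s_1\lambda\omega_x(h,\cdot)+s_2\lambda\omega_x(k,\cdot). \tag{9}$$
Here $z=(\mu,\lambda,s_1,s_2)$, with $\mu,\lambda\in Y^*$ and $|\lambda|=1$, ranges over a manifold of dimension $2m+1$.

*Step 1: the exhaustion.* By (F1), at each point of $\partial C$ some vector is positive for both $dg$ and $T$. The same holds on a collar $1\leqslant g\leqslant1+2\delta$. Let $O=\{g>1+\delta\}$ and
$$\varphi(x)=g(x)+\kappa(x)(a_0+a\cdot x).$$
Here $\kappa$ is smooth, positive on $O$ and zero elsewhere. We take it so small, together with its derivative, that for all $|(a_0,a)|<1$ the function $\varphi$ is an exhaustion and $d\varphi$ has the above property on the collar.

At each point of $O$, the map $(a_0,a)\mapsto d\varphi$ is a submersion. By (F2), we can fix $(a_0,a)$ so that:

- $0$ is a regular value of $(x,\lambda)\mapsto d\varphi(x)+\lambda T(x)$ on $O\times Y^*$;
- this map has no zero with $x\in\Delta$, since that would solve $n$ equations in at most $n-2$ unknowns;
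- the set $B$ of points of $O\setminus\Delta$ at which $d\varphi$ is bad has dimension at most $2m+1$, by (9).

Consequently
$$\Sigma=\{x\in O:d\varphi(x)+\lambda T(x)=0\text{ for some }\lambda\in Y^*\}$$
is an $m$-dimensional submanifold contained in $B$. The multiplier $\lambda_x$ is unique, smooth and nonzero on $\Sigma$.

For $x\in\Sigma$, let $A_xh$ be the covector $(\varphi''(x)+\lambda_xT'(x))(h,\cdot)$. Regularity says that $h\mapsto A_xh|_{\ker T(x)}$ is onto $(\ker T(x))^*$. Its kernel is the tangent space of $\Sigma$.

Let $\Gamma=\{x\in\Sigma:\lambda_x\in D^*\}$. By (F1), this is exactly the set of points outside $\operatorname{int}C$ at which no vector is positive for both $d\varphi$ and $T$. Hence $\Gamma$ is closed in $R^n$. If it is empty, take $W=U=\emptyset$.

*Step 2: joining $\Gamma$ to infinity.* Almost every $c\in\operatorname{int}C$ has the following two properties, and we fix such a point.

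(i) No line joining a point of $\Sigma$ to a different point of $B\cup\Delta$ contains $c$.

(ii) For every $x\in\Sigma$, the covector $A_x(x-c)$ is good at $x$.

Indeed, the lines in (i) fill a set of dimension at most $m+(n-m-2)+1<n$. For (ii), apply (F2), with parameter $c$, to the condition that $A_x(x-c)=\Xi(x,z)$ on $\ker T(x)$. These are $n-m$ equations in $3m+1<n-m$ unknowns.

Let $M=\{(x,\tau)\in\Sigma\times R:\tau>-\epsilon(x)\}$, where $\epsilon$ is smooth and positive, and map $M$ to $R^n$ by
$$(x,\tau)\longmapsto w=c+e^\tau(x-c).$$
The complement of $O$ is convex and contains $c$, so the image lies in $O$ if $\epsilon$ is small. The map is injective by (i). It is an immersion by (ii), which shows that $x-c$ is not tangent to $\Sigma$. We identify $(x,\tau)$ with $w$, write $M_w\subset R^n$ for the tangent space, and put $\lambda_w=\lambda_x$. The map is proper on $\Gamma\times[0,\infty)$, and we let $W$ be the image of this set.

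Define a smooth field of covectors along $M$ by
$$d\varphi(w)+\lambda_wT(w)+\tau\theta(w)=0. \tag{10}$$
This is possible because the sum of the first two terms vanishes at $\tau=0$. There $\theta=-A_x(x-c)$. By (i) and (ii), $M$ misses $\Delta$ and $\theta(w)$ is good at every $w\in M$. In particular,
$$K_w=\ker T(w)\cap\ker\theta(w)$$
has dimension $n-m-1$, and no $\lambda\omega_w$ with $\lambda\in\Lambda$ vanishes identically on it.

*Step 3: a normal bundle.* For a symmetric bilinear form $G$ on $R^n$, define $\bar A_w:R^n\to K_w^*$ by
$$\bar A_wh=\big(\varphi''(w)+\lambda_wT'(w)+\tau G\big)(h,\cdot)\big|_{K_w}.$$
At $\tau=0$ this map is onto. Its kernel then has dimension $m+1$ and contains $M_w$, so it equals $M_w$.

For almost every $G$, the map $\bar A_w$ is onto, and injective on $M_w$, whenever $\tau\neq0$. This follows from (F2) with parameter $G$:

- Failure of surjectivity gives a unit $k\in K_w$ with $(\bar A_wh)(k)=0$ for all $h$. These are $n$ equations in $(m+1)+(n-m-2)=n-1$ unknowns $(w,k)$.
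- Failure of injectivity gives a unit $h\in M_w$ with $\bar A_wh=0$. These are $n-m-1$ equations in $2m+1<n-m-1$ unknowns $(w,h)$.

Fix such a $G$. The spaces $P_w=\ker\bar A_w$ form a smooth bundle of rank $m+1$. We have $P_w=M_w$ for $\tau=0$, and $P_w\cap M_w=0$ otherwise.

Let $\Pi_w$ be the orthogonal projection onto $M_w$. Near $\tau=0$ it maps $P_w$ isomorphically onto $M_w$. By parallel transport along the lines $x=\text{constant}$, there is a bundle isomorphism $j_w:P_w\to M_w$ over all of $M$ that equals $\Pi_w$ near $\tau=0$.

There is a smooth family of linear maps $L_w:R^n\to M_w$, equal to the identity on $M_w$ and to $j_w$ on $P_w$. Near $\tau=0$ take $\Pi_w$. Elsewhere such maps exist locally because $P_w\cap M_w=0$. A partition of unity combines the local choices.

Now perturb $L_w$ to $\tilde L_w=L_w+\epsilon'(w)\Pi_wX$, where $X$ is an $n\times n$ matrix with $\|X\|<1$. Take the smooth function $\epsilon'>0$ so small that $\tilde L_w$ stays invertible on both $M_w$ and $P_w$. Then $N_w=\ker\tilde L_w$ is a complement of both spaces. The map $X\mapsto\tilde L_w$ is a submersion, and we use (F2) twice more to choose $X$.

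First, for almost every $X$ we have $\tilde L_wK_w=M_w$ for all $w$. Otherwise a unit covector on $M_w$ annihilates $\tilde L_wK_w$, which again gives $n-m-1$ equations in $2m+1$ unknowns. Where $\tilde L_wK_w=M_w$, we have $N_w+K_w=R^n$, and
$$F_w=N_w\cap K_w$$
has dimension $d=n-2m-2$. Moreover, $X\mapsto F_w$ is then a submersion into the Grassmannian of $K_w$.

Second, for almost every $X$, no $\lambda\omega_w$ with $\lambda\in\Lambda$ vanishes identically on $F_w$. To see this, work locally in $(w,\lambda,X)$. Choose a section $k$ of $K$ with $\lambda\omega_w(k,\cdot)\ne0$ on $K_w$, and a frame $e_1,\dots,e_d$ of $F_w$. Suppose $\lambda\omega_w$ vanishes on $F_w$. There are two cases.

- If $\lambda\omega_w(k,e_i)=0$ for all $i$, these are $d$ equations of full rank in $X$.
- Otherwise, say $\lambda\omega_w(k,e_1)\neq0$. The $d-1$ equations $\lambda\omega_w(e_1,e_i)=0$, $i\geqslant2$, then have full rank in $X$, as one sees by moving $e_i$ in the direction $k$.

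There are $2m$ unknowns $(w,\lambda)$, and $2m<d-1$ because $n\geqslant4m+4$. So (F2) excludes both cases.

Fix such an $X$. Then $(T(w),\theta(w))$ maps $N_w$ onto $Y\times R$, and $N_w\cap\ker\theta(w)$ is admissible at $w$.

*Step 4: the tube.* By (F3), the formula $x=w+h$, with $h\in N_w$, identifies a neighbourhood of $W$ in the bundle $N$ with an open set $U$, where $W\subset U\subseteq O$. On $U$ define
$$\theta(x)=\theta(w)+G(h,\cdot),\qquad\pi(x)=\big(w,\ \theta(w)(h)+\tfrac12G(h,h)\big)\in M\times R.$$
Then $\ker d\pi(x)=N_w\cap\ker\theta(x)$. After shrinking $U$ about $W$, the map $\pi$ is a submersion, (a) holds, and $(T(x),\theta(x))$ is onto $Y\times R$. Property (b) follows from (10), since $\lambda_w\ne0$.

For fixed $w$, consider the equation
$$d\varphi(w+h)+\lambda T(w+h)+r\theta(w+h)=0 \tag{11}$$
in $(h,\lambda,r)\in N_w\times Y^*\times R$. By (10), $(0,\lambda_w,\tau)$ is a solution. The derivative there is invertible. Indeed, let $(\dot h,\dot\lambda,\dot r)$ lie in its kernel. Restriction to $K_w$ gives $\bar A_w\dot h=0$, so $\dot h\in N_w\cap P_w=0$. Then $\dot\lambda=0$ and $\dot r=0$, because $(T,\theta)$ is onto.

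The same surjectivity shows that, in any solution of (11), $(\lambda,r)$ is close to $(\lambda_w,\tau)$ when $h$ is small, locally uniformly in $w$. By the implicit function theorem we can therefore shrink $U$ so that $(0,\lambda_w,\tau)$ is the only solution with $w+h\in U$.

Let $x\in U$, and suppose (c) fails at $x$ for want of a suitable vector. By (F1), $s\,d\varphi+\lambda T+r\theta=0$ at $x$, with $s,r\geqslant0$ and $\lambda\in D^*$ not all zero. Since $(T,\theta)$ is onto, $s\neq0$, and we may take $s=1$. Thus $x=w$, $\lambda_w\in D^*$ and $\tau\geqslant0$, which means $x\in W$. So (c) holds in $U$. It holds outside $U$ because $\Gamma\subseteq W\subset U$. ∎

THEOREM 1. *Let $n\geqslant4m+4$, let $T$ be smooth and non-integrable, and let $\operatorname{Sol}(T)$ be nonempty and compact. Then the following are equivalent.*

(a) *$T$ is monotonisable on some open set containing $\operatorname{Sol}(T)$.*

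(b) *There is a diffeomorphism $\Phi$ from a bounded convex open set $\Omega$ onto $R^n$ such that $\Phi^*T$ is strongly monotone.*

PROOF: Clearly (b) implies (a). Assume (a). In the convex open set given by Definition 1, choose a compact convex body $C$, with smooth boundary of positive curvature, whose interior contains the preimage of $\operatorname{Sol}(T)$. Translate so that $0\in\operatorname{int}C$. By (F4), after a diffeomorphism of $R^n$ we may assume that $T$ is strongly monotone near $C$ and that $\operatorname{Sol}(T)\subset\operatorname{int}C$.

Consider the set of $\lambda\in\Lambda$ for which $\lambda T$ has a zero. It is nonempty. It is closed because $\operatorname{Sol}(T)$ is compact, and open by the implicit function theorem. Hence it is all of $\Lambda$. So for every nonzero $\lambda\in D^*$, the form $\lambda T$ has a zero $x_\lambda\in\operatorname{int}C$. At $x\in\partial C$, both $dg$ and $\lambda T$ are positive on $x-x_\lambda$. Thus Lemma 3 applies, and gives $\varphi,W,U,\pi,\theta$.

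Choose an open $U_0$ with $W\subseteq U_0$ and $\overline{U_0}\subseteq U$. Put $Z=\overline{U_0}$ and $Z_0=R^n\setminus(U_0\cup\operatorname{int}C)$. We need a vector field $v$ with
$$d\varphi(v)>0\text{ on }R^n\setminus\{0\},\qquad\theta(v)>0\text{ on }Z,\qquad\langle T,v\rangle>0\text{ on }Z_0.$$
By Lemma 3(b) and (c), a suitable vector exists at each point. It remains suitable nearby, since $Z$ and $Z_0$ are closed. The conditions are convex, so a partition of unity produces $v$.

By Lemma 3(a), $d\pi(v)\neq0$ on $Z$. Lemma 2 now gives an exhaustion $\tilde\varphi$ and a field $\tilde v$ with $d\tilde\varphi(\tilde v)>0$ everywhere and $\langle T,\tilde v\rangle>0$ outside $\operatorname{int}C$. Lemma 1 gives (b). ∎

THEOREM 2. *Let $m\leqslant2$ and $n\geqslant4m+4$, and let $T$ be smooth and non-integrable. Then the following are equivalent.*

(a) *$\operatorname{Sol}(T)$ is nonempty and compact, and $T$ is monotonisable on $R^n$.*

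(b) *For each $\lambda\in\Lambda$, the form $\lambda T$ has exactly one zero $x_\lambda$, and $\lambda T'(x_\lambda)(h,h)>0$ for all $h\ne0$.*

PROOF: Assume (a). Each $\lambda T$ has a zero, as in the proof of Theorem 1. Strong monotonicity makes the zero unique. At a zero, the derivative of a 1-form transforms as a bilinear form, so it is positive definite in all coordinates. This proves (b).

Assume (b). By Theorem 1, it suffices to show that $\operatorname{Sol}(T)$ is compact and that $T$ is monotonisable near it. If $T(x_0)=0$ for some $x_0$, then $\operatorname{Sol}(T)=\{x_0\}$, and $T$ is strongly monotone on a small ball about $x_0$. This covers $m=1$.

In the remaining case $m=2$ and $T$ vanishes nowhere. We may take $D=R^2_+$ and $T=(T_0,T_1)$. Put $\mu=T_1-T_0$. For $0\leqslant s\leqslant1$ let $x(s)$ be the zero of $T_0+s\mu$, and let $A_s$ be the derivative of that form at $x(s)$. By the implicit function theorem, $x(s)$ is smooth and extends to a slightly larger interval. Since $T$ does not vanish, $\mu\neq0$ at $x(s)$, so $s\mapsto x(s)$ is injective. Differentiation gives $A_s(\dot x,\cdot)=-\mu$. Hence $\dot x\neq0$ and $\mu(\dot x)<0$.

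Thus $\operatorname{Sol}(T)$ is a compact embedded arc transverse to $\ker\mu$. Choose coordinates $u$ near it in which it is a segment of the $u_1$-axis and $\mu=du_1$ at the points of the axis. Let $b=(b_{ij}(u_1))$ be the symmetric part of $\mu'$ on the axis. Then $b_{11}=0$, so the function
$$\tilde u_1=u_1+\sum_{j\geqslant2}u_j\int b_{1j}\,du_1+\tfrac12\sum_{i,j\geqslant2}b_{ij}u_iu_j$$
has Hessian $b$ on the axis.

Use $(\tilde u_1,u_2,\dots,u_n)$ as coordinates near the arc, which is still a segment. Let $u(t)$ be an affinely parametrised line in these coordinates. Where it meets the arc, $\ddot u_1+b(\dot u,\dot u)=0$, and the left side is also the derivative of $\mu(\dot u)$. So in the new coordinates the symmetric part of $\mu'$ vanishes on the segment. There $T_0'$ and $T_1'$ have the same quadratic form as $A_s$, which is positive definite. Hence $T$ is strongly monotone on a thin convex neighbourhood of the segment. ∎

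We now return to Pre-VVIP. The conclusions of Lemma 1 and Theorem 1 of [14] take the following form.

COROLLARY 1. *Let $T$ satisfy the hypotheses of Theorem 1 and its condition (a), or those of Theorem 2 and its condition (b). Let $\Phi:\Omega\to R^n$ be the resulting diffeomorphism. Then there is a smooth kernel $\eta$ on $R^n\times R^n$, with $\eta(x,x)=0$ and $\partial_y\eta(x,x)=I$, for which (1) holds strictly whenever $x\ne y$.*

*If $E=\Phi(K)$, with $K\subset\Omega$ nonempty, compact and convex, then Pre-VVIP has a solution. Its solutions are the points $\bar x\in E$ such that*
$$\langle T(y),\eta(\bar x,y)\rangle\not>0\quad\text{for all }y\in E.$$

PROOF: Let $S=\Phi^*T$. For $x=\Phi(u)$ and $y=\Phi(w)$, take Craven's kernel $\eta(y,x)=\Phi'(u)(w-u)$. It has the stated normalisation, and
$$\langle T(x),\eta(y,x)\rangle=\langle S(u),w-u\rangle.$$
Strong monotonicity of $S$ gives the strict form of (1). For any $\lambda\in\Lambda$, the theorem of Hartman and Stampacchia [12] gives $u\in K$ with $\langle\lambda S(u),w-u\rangle\geqslant0$ for all $w\in K$. Then $\Phi(u)$ solves Pre-VVIP.

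If $\langle S(w),u-w\rangle>0$, monotonicity gives $\langle S(u),w-u\rangle<0$. Conversely, if $\langle S(u),w-u\rangle<0$, then $\langle S(w'),u-w'\rangle>0$ for $w'=u+t(w-u)$ and small $t>0$. This proves the last assertion. ∎

REMARK 1. Non-integrability is generic when $n\geqslant4m+4$. For any smooth $T$, the operator $T+A$ is non-integrable for almost every affine map $A:R^n\to L(R^n,Y)$. Indeed, the value and derivative of $T+A$ at a point depend submersively on $A$, so (F2) applies. The equation $\lambda(T+A)(x)=0$, with $|\lambda|=1$, defines a set of dimension at most $m-1\leqslant n-m-2$. Off this set, failure of admissibility means $\binom{n-m}{2}$ equations in $n+m-1$ unknowns, and $\binom{n-m}{2}\geqslant3(n-m)>n+m-1$.

REMARK 2. Non-integrability cannot be omitted from either theorem. Let $m=1$ and $n\geqslant8$, write $x=(x_1,x')$, and consider the following function, of the type studied in [2]:
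$$f(x)=x_1^2+(1-x_1)^3|x'|^2.$$
Let $J$ be a skew matrix on $R^{n-1}$ of rank at least four, and put $T_\varepsilon(x)=\nabla f(x)+\varepsilon(0,Jx')$.

At a zero of $T_\varepsilon$, pairing with $(0,x')$ gives $x_1=1$ or $x'=0$. The first component then forces $x=0$. The derivative at $0$ has symmetric part $2I$. So condition (b) of Theorem 2 holds for every $\varepsilon$.

For $\varepsilon\ne0$, the form $\omega$ has rank at least four and so vanishes on no hyperplane. Thus $\Delta=\{0\}$, and $T_\varepsilon$ is monotonisable on $R^n$. But $T_0$ is not. Otherwise $f\circ\Phi$ would be a convex function with a critical point, whereas $f$ is unbounded below.

REMARK 3. The bound $n\geqslant4m+4$ comes from the last count in Step 3 of Lemma 3, and we do not claim that it is sharp. For $m=1$, the dimensions $3\leqslant n\leqslant7$ are left open, as is a test like that of Theorem 2 for $m\geqslant3$. The proof gives no bound on the derivatives of $\Phi$, and the kernel of Corollary 1 need not be skew.
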